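# Asymptotic Coverage of Efron's Bootstrap for $\ell_p$-Statistics with Finite $p$ in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bootstrap confidence balls in the $\ell_p$-norm for the mean of $n$ i.i.d. vectors in $\mathbb R^d$. The standardized coordinates are assumed to be uniformly sub-exponential, and their dependence is arbitrary. When $d\gg n$ the bootstrap can be inconsistent. We prove that Efron's bootstrap ball nevertheless has coverage at least $1-\alpha-O(n^{-c})$ for every $\alpha<\Phi(-1)\approx0.159$, and that its radius is asymptotic to the true quantile. Here $c>0$ is a small absolute constant. No condition on $d$ is needed if $p\le n^c$. Larger exponents, including $p=\infty$, are covered if $\log d\le n^c$. The same holds for the Bayesian bootstrap and for every sub-exponential wild bootstrap except the Rademacher one, for $\alpha$ below an explicit function of the third and fourth moments of the weights. The Rademacher exception is necessary. The proof rests on a new inequality for even convex functions of a Gaussian vector perturbed by correlated noise.

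**Keywords:** Bootstrap; honest confidence sets; Ehrhard's inequality; anti-concentration; Lindeberg's method.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with mean $\mu$, and consider the $\ell_p$-statistic
$$T_{n,p}=\sqrt n\,\|\bar X_n-\mu\|_p,\qquad p\in[1,\infty].$$
A bootstrap estimate $c^*_{n,p}(1-\alpha)$ of its upper quantile yields a confidence ball for $\mu$. This paper asks whether the ball has the advertised coverage when $d$ is much larger than $n$ and nothing is known about the dependence between the coordinates.

The usual way to establish coverage is to show that the bootstrap estimates the whole law of $T_{n,p}$. For $p=\infty$ this succeeds in exponentially high dimension (Chernozhukov et al., 2013, 2017), with rates near $n^{-1/2}$ now available for arbitrary covariance (Chernozhukov et al., 2026; Lopes and Masini, 2026). For $p=2$ and isotropic sub-Gaussian data it succeeds when $d=o(n)$, and Gaussian approximation can fail beyond that range (Fang and Koike, 2024).

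Giessing and Fan (2020) posed the problem for all $p$ and $d\gg n$. They observed that the multiplier bootstrap is inaccurate for small $p$, and proposed to sample from a Gaussian law with a thresholded or banded covariance estimate. Their sequel (2023) also requires an accurate covariance estimate.

Our main contribution is that coverage needs neither consistency nor covariance structure. Suppose only that each standardized coordinate is sub-exponential. Then for every fixed finite $p$, and uniformly over **all** $d$, the unmodified 90%, 95% and 99% balls of Efron's bootstrap have asymptotically at least their nominal coverage. Their radius is asymptotically that of an oracle who knows the law of $T_{n,p}$. The result extends to all $p\in[1,\infty]$ when $\min(p,\log d)\le n^c$, and to other resampling schemes.

The proof has two parts. First, we identify the error of the bootstrap in arbitrary dimension. The statistic and its bootstrap version share a random shift of relative order about $n^{-1/2}$. After this shift is removed, the bootstrap law is the Gaussian proxy law perturbed by a Gaussian noise. Second, we show that this noise can only raise upper quantiles. For skewed weights such as Efron's, the noise is correlated with the proxy statistic and can have the same size, so this step requires a new inequality (Theorem 3).

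Earlier guarantees that avoid consistency enlarge the resampled quantile. Arlot et al. (2010) add a remainder term and Zinovev (2026) solves a fixed-point equation, both for symmetric data. Maillard and Saumard (2026) use concentration inequalities, and Deng (2020) inflates the quantile of a maximum. That resampling tends to overstate variability goes back to Efron and Stein (1981); see El Karoui and Purdom (2018) for high-dimensional regression.

Three devices in our proofs are borrowed. The reduction to the plane by Ehrhard's inequality follows Latała and Oleszkiewicz (1999). The comparison of a density at reflected points is in the spirit of van Zwet (1979). Smoothing an indicator at a scale set by the local derivatives is inspired by Kane (2011).

*Organization.* Section 2 defines the procedures, Section 3 gives the results, and Section 4 applies them to testing. Appendix A states the technical results and Appendix B contains all proofs.

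*Notation.* $G$ is a standard normal variable with distribution function $\Phi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mathrm P^*$ for probability given the data.

## 2 Methodology

For weights $w_1,\dots,w_n$ that are independent of the data and sum to zero, put
$$T^*_{n,p}=\Big\|n^{-1/2}\sum_i w_iX_i\Big\|_p,\qquad c^*_{n,p}(1-\alpha)=\inf\{t:\mathrm P^*(T^*_{n,p}\le t)\ge1-\alpha\}.$$
We consider three schemes. Each has an associated variable $e$ with mean zero and variance one.

* **Efron's bootstrap.** $w_i=N_i-1$, where $N_i$ counts the occurrences of $X_i$ in a resample of size $n$. Here $1+e$ is Poisson(1).
* **Bayesian bootstrap.** $w_i=(e_i-\bar e)/(1+\bar e)$, where the $e_i$ are i.i.d. copies of $e$ and $1+e$ is standard exponential.
* **Wild bootstrap.** $w_i=e_i-\bar e$, where the $e_i$ are i.i.d. copies of a fixed sub-exponential variable $e$.

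Set $\gamma=\mathrm Ee^3$ and $\kappa=\mathrm{Var}(e^2)$. We have $\kappa>0$ unless $e$ is Rademacher. For $\kappa>0$ define
$$\rho=|\gamma|/\sqrt\kappa\in[0,1],\qquad \alpha_0=\Phi(-\sqrt3\,\rho).$$

| Scheme | $\rho$ | $\alpha_0$ |
|---|---|---|
| Gaussian multipliers, or any with $\gamma=0<\kappa$ | $0$ | $1/2$ |
| Efron | $1/\sqrt3$ | $0.1586\ldots$ |
| Bayesian | $1/\sqrt2$ | $0.1103\ldots$ |
| Any scheme with $\kappa>0$ | $\le1$ | $\ge0.0416$ |

## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 1.** The $X_i$ are i.i.d., and $\|X_{1j}-\mu_j\|_{\psi_1}\le K\sigma_j$ for every $j$, where $\sigma_j^2=\mathrm{Var}(X_{1j})$. Not all $\sigma_j$ vanish.

**Assumption 2.** The weights follow one of the schemes in Section 2, and $\kappa>0$.

Assumption 1 concerns the one-dimensional marginals only. It places no restriction on the correlations, the rank, or the ratios of the variances.

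### 3.2 Coverage and radius

In the next two theorems $c>0$ is an absolute constant, and $C$ depends only on $K$, $\alpha$ and the scheme.

**Theorem 1 (Coverage).** *Under Assumptions 1 and 2, let $0<\alpha<\alpha_0$, $p\in[1,\infty]$ and $\min(p,\log d)\le n^c$. Then*
$$\mathrm P\big(T_{n,p}\le c^*_{n,p}(1-\alpha)\big)\ge1-\alpha-Cn^{-c}.$$

**Theorem 2 (Radius).** *Under Assumptions 1 and 2, let $0<\alpha<1/2$, $p\in[1,\infty]$ and $\min(p,\log d)\le n^c$. Let $c_{n,p}(1-\alpha)$ be the $(1-\alpha)$-quantile of $T_{n,p}$. With probability at least $1-Cn^{-c}$,*
$$|c^*_{n,p}(1-\alpha)-c_{n,p}(1-\alpha)|\le Cn^{-c}\,c_{n,p}(1-\alpha).$$

**Remark 1.** Theorem 2 does not imply Theorem 1. In high dimensions $T_{n,p}$ can be so concentrated that a negligible relative error in the radius moves the coverage from one to zero. Theorem 1 determines the direction of that error. The exponent $c$ from our proof is very small, so both theorems should be read as uniform asymptotic statements.

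### 3.3 A Gaussian inequality for correlated noise

The level $\alpha_0$ comes from the following result.

**Theorem 3.** *Let $g$ be standard Gaussian in $\mathbb R^k$, and let $f:\mathbb R^k\to\mathbb R$ be even and convex. Let $y$ be a centered Gaussian variable, jointly Gaussian with $g$, such that $|\mathrm{Corr}(y,u'g)|\le\rho$ for all $u\ne0$. Then for every $t$,*
$$\mathrm P\big(f(g)+y\le t\big)\le\max\big\{\Phi(\sqrt3\rho),\ \mathrm P(f(g)\le t)\big\}.$$

Thus adding $y$ cannot lower any quantile of order above $\Phi(\sqrt3\rho)$, whatever the variance of $y$ or the dimension $k$.

### 3.4 Limits of the theory

**Proposition 1.** *Let $n\to\infty$ and fix $\alpha\in(0,1)$. In (i)–(iii), fix $p<\infty$.*

*(i) If $X_1\sim N(0,I_d)$, $d/n\to\infty$ and $\kappa>0$, the bootstrap coverage tends to $1$ for $\alpha<1/2$ and to $0$ for $\alpha>1/2$.*

*(ii) If $X_1\sim N(0,I_d)$, $d/n^2\to\infty$ and the multipliers are Rademacher, the coverage tends to $0$.*

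*(iii) Let $X_1=Rg$, where $g\sim N(0,I_d)$ and $R$ is an independent bounded variable with a fixed law, $\mathrm ER^2=1$ and $\mathrm{Var}(R^2)>0$. If $d/n\to\infty$, the Gaussian quantile computed from the true covariance matrix has coverage tending to $1/2$.*

*(iv) If $p=\infty$, $\kappa>0$, $d\ge n2^n$ and the coordinates are independent random signs, the bootstrap coverage tends to $0$.*

By (i), Theorem 1 cannot be made two-sided, and $\alpha_0=1/2$ is optimal when $\gamma=0$. By (ii), a sub-exponential wild bootstrap is valid in all dimensions at some level exactly when it is not Rademacher. By (iv), some condition on $\min(p,\log d)$ is needed.

**Remark 2.** Part (iii) uses the example in Proposition 3.1 of Fang and Koike (2024). It shows that even a perfect covariance estimate does not make Gaussian calibration valid, although Efron's bootstrap is valid for the same data. With $p>3$ and $d=n^a$, $1<a<p/3$, it also shows that Theorem 1(i) of Giessing and Fan (2020) cannot hold as stated. We use no result of that paper.

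## 4 Application: Testing high-dimensional mean vectors

To test $H_0:M\mu=m_0$, reject when $\sqrt n\|M\bar X_n-m_0\|_p$ exceeds the bootstrap quantile computed from $MX_1,\dots,MX_n$. Suppose these vectors satisfy the hypotheses of Theorem 1, and let $c_{n,p}$ refer to them. Then the size is at most $\alpha+Cn^{-c}$. By Theorem 2 and the triangle inequality, the power is at least $1-\alpha'-Cn^{-c}$ whenever
$$\sqrt n\,\|M\mu-m_0\|_p>c_{n,p}(1-\alpha')+(1+Cn^{-c})\,c_{n,p}(1-\alpha).$$
The test can be conservative, and we make no claim of optimal local power.

## 5 Conclusion

For sub-exponential coordinates and finite $p$, the inconsistency of Efron's bootstrap in high dimensions does not harm coverage at the usual levels, and it has no first-order effect on the radius. We do not know the largest valid $\alpha$ for skewed weights, or the optimal exponent $c$.

# Appendices

## A Additional results and technical lemmas

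*Additional notation.* Take $\mu=0$, delete constant coordinates, and divide coordinate $j$ by $\sigma_j$. From now on $X,X_i$ denote the standardized vectors and $\Sigma$ their correlation matrix. Write $Z=(\langle a_j,g\rangle)_j\sim N(0,\Sigma)$, where the $a_j$ are unit vectors and $g$ is standard Gaussian in dimension $\mathrm{rank}(\Sigma)$. Put
$$\tilde T=\|(\sigma_jZ_j)_j\|_p,\qquad S=n^{-1/2}\sum_iX_i,\qquad S^*=n^{-1/2}\sum_iw_iX_i.$$

For $p<\infty$ and a radius $t>0$, let $\nu_j=(\sigma_j/t)^p$ and $Q(x)=\sum_j\nu_j|x_j|^p$. Then $(T_{n,p}/t)^p=Q(S)$. By Markov's inequality,
$$\mathrm P\big(\tilde T\le\|\sigma\|_p/8\big)\le2\,\mathrm P(|G|\le1/4)<1/2.$$
Hence $\sum_j\nu_j\le16^p$ whenever $t$ is at least half the median of $\tilde T$.

Let $\Lambda=n^\lambda$, where $\lambda>0$ is a small absolute constant. We write $a\preceq b$ if $a\lesssim\Lambda^Cb$ for an absolute $C$ that does not depend on $\lambda$. We fix $\lambda$ so that all such factors $\Lambda^C$ are below $n^{1/10000}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $K,\alpha,\lambda$ and the scheme, and $n$ is taken large.

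A quantity is *small* if it is $O(n^{-c})$ for an absolute $c>0$, and *negligible* if it is $O(n^{-A})$ for every $A$. We use the same words for events with such probabilities.

### A.1 The law of the bootstrap in arbitrary dimension

Write $r^2=n^{-1}\sum_iw_i^2$ and $\theta=w/(r\sqrt n)$. For a unit vector $\theta$, put $b_i=\sqrt n(\theta_i^2-1/n)$ and $X^\theta=\sum_i\theta_iX_i$, and use the same superscript notation for other sequences. Call $\theta$ *admissible* if $\max_i|\theta_i|\le n^{-1/2}\log^2n$.

**Lemma 1 (Weights).** *Let $w'$ be an independent copy of $w$. Outside a negligible event, $\theta$ is admissible, $|r^2-1|\preceq n^{-1/2}$, and*
$$\langle\theta,b\rangle-\gamma,\quad |b|^2-\kappa,\quad\langle\theta,\theta'\rangle,\quad\langle\theta,b'\rangle,\quad\langle b,b'\rangle$$
*are all $O(n^{-1/3})$. Moreover, for a constant $\tau>0$, the Kolmogorov distance between $\sqrt n(r^2-1)$ and $\tau G$ is $O(n^{-1/5})$.*

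**Theorem 4 (Shared shift and extra noise).** *Under Assumptions 1 and 2, let $p\le\Lambda$ and $\sum_j\nu_j\le16^p$, with $d$ arbitrary. Put $\eta=n^{-c_1}$ and $\delta=n^{-1/2}\eta$, for a suitable absolute $c_1>0$. There are a function $\xi$ of the data and a centered variable $y$, jointly Gaussian with $Z$, such that the following hold for $u=1+O(n^{-1/2})$.*

*(i) Outside a negligible event, $|\xi|+|y|\preceq n^{-1/2}$. The correlation of $y$ with any linear function of $Z$ is at most $\rho$. Also $y=y_0+p\tau G/(2\sqrt n)$, with $G$ independent of $(Z,y_0)$.*

*(ii) $\mathrm P(Q(Z)\le u-\delta)-O(\eta)\le\mathrm P(Q(S)-\xi\le u)\le\mathrm P(Q(Z)\le u+\delta)+O(\eta)$.*

*(iii) $\mathrm E\,\big|\mathrm P^*(Q(S^*)-\xi\le u)-\mathrm P(Q(Z)+y\le u)\big|=O(\eta)$.*

The rest of Appendix A assumes the hypotheses of Theorem 4 together with $\log d\le\Lambda^2$. The latter condition is removed in Section B.2. Under it, $\|X\|_\infty\le\Lambda^3$ and $\|Z\|_\infty\le\Lambda^2$ outside a negligible event.

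### A.2 Smoothing

Put $h=1/\Lambda$, $p_0=10/\lambda$ and $\varepsilon=n^{-1/48}$. Define
$$\varphi(x)=\begin{cases}h^p+|x|^p,&p\ge p_0,\\ h+(h^2+x^2)^{p/2},&p<p_0,\end{cases}\qquad F(x)=\sum_j\nu_j\varphi(x_j).$$
The function $\varphi$ is even, convex and positive, and $|\varphi^{(k)}|\preceq\varphi$ for $k\le6$. Let
$$M(x)=\sum_j\nu_j\varphi(x_j)a_ja_j',\qquad v(x)=\|M(x)\|_{HS},\qquad s=\Big\|\sum_j\nu_ja_ja_j'\Big\|_{HS}.$$
Then $v\le F$. The function $v$ is even and convex, since it is the supremum of $\mathrm{tr}(AM(x))$ over positive semi-definite $A$ with $\|A\|_{HS}\le1$.

We have $v(x)^2=\sum_{j,k}\nu_j\nu_k\varphi(x_j)\varphi(x_k)\Sigma_{jk}^2$. By the Cauchy–Schwarz inequality, $|c_j|\preceq\nu_j\varphi(x_j)$ for all $j$ implies
$$\Big\|\sum_jc_ja_ja_j'\Big\|_{HS}\preceq v(x),\qquad\Big|\sum_jc_ja_j\Big|^2\preceq F(x)v(x).\tag{1}$$

Let $U$ be the normalized sum of $m=\lceil n^{5/6}\rceil$ new copies of $X$. For a linear form $\ell$,
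$$\mathrm E\ell(U)^4=3(1-1/m)(\mathrm E\ell(X)^2)^2+\mathrm E\ell(X)^4/m.\tag{2}$$
Define $\Gamma(x)=(n^{-1/2},DF(x)[U],M(x))$. We view it as an element of a Banach space with norm
$$V(x)=\|\Gamma(x)\|=\big(n^{-2}+\mathrm E\,DF(x)[U]^4+v(x)^4\big)^{1/4}.$$
The fourth power of this norm is a continuous quartic form, so its $k$th derivative away from zero is $O(\|\cdot\|^{1-k})$. Note that $n^{-1/2}\le V\preceq1+F$.

**Lemma 2 (Smoothing error).** *Let $\beta=n^{-3/4}$ if $p\ge p_0$, and $\beta=h^{1/4}(s+n^{-1/2})$ if $p<p_0$. There is a constant $D_0=o(1)$ such that, for $W=Z$ and for $W=X^\theta$ with any fixed admissible $\theta$, we have $|F(W)-Q(W)-D_0|\le\beta$ outside a small event.*

### A.3 Anti-concentration inequalities

**Lemma 3.** *Let $f$ be convex, and let $A$ be positive semi-definite with $\|A\|_{HS}\le1/4$. Let $z\sim N(0,I-A)$ and $u\sim N(0,A)$ be independent, and put*
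$$\mathrm{gap}=\tfrac12f(z+u)+\tfrac12f(z-u)-f(z)\ge0.$$
*Suppose $\mathrm P(t\le f(g)\le t+x)\ge3\pi>0$. Then for some $t'$ the event $E=\{f(z+u)\le t',\,f(z-u)\le t'\}$ satisfies $\mathrm P(E)\ge\pi^2$ and $\mathrm E[\mathrm{gap}\,1_E]\lesssim x/\pi^2$.*

**Lemma 4.** *The following hold uniformly in $t$.*

*(i) If $p<p_0$, then $\mathrm P(|Q(Z)-t|\le xs)\lesssim x^{1/(2p+8)}$ for all $x>0$.*

*(ii) If $p\ge p_0$, the event $\{|F(Z)-t|\le\varepsilon^{1/5}v(Z),\ v(Z)\ge n^{-1/2}\}$ is small.*

**Lemma 5.** *Let $y_0$ be a centered Gaussian variable whose standard deviation is $\preceq n^{-1/2}$, and is $O(n^{-1/2})$ if $p<p_0$. Put $\delta_0=n^{-1/2-\lambda/10}$. Uniformly in $u\in[2/3,3/2]$, the event*
$$\delta_0\le|Q(Z)+y_0-u|\le3\beta+\varepsilon V(Z)$$
*is small.*

### A.4 A compensated replacement inequality

Fix a smooth nonincreasing $\chi^+$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\chi^-=\chi^+(\cdot+1)$. For $u\in[2/3,3/2]$ put
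$$\Psi^\pm_u(x,z)=\chi^\pm\Big(\frac{F(x)+z-u-D_0\mp2\beta}{\varepsilon V(x)}\Big).$$

**Lemma 6.** *There is a function $\psi(x)=\sum_jc_j(x_j^2-1)$ with $\sum_j|c_j|\preceq1$, and $\sum_j|c_j|=O(1)$ if $p<p_0$, that has the following property. Let $\xi=n^{-1}\sum_i\psi(X_i)$. Let $(Z_i,\zeta_i)$ be i.i.d. centered Gaussian vectors with the covariance of $(X,\psi(X))$. For admissible $\theta$,*
$$\big|\mathrm E\Psi_u^\pm(X^\theta,-\xi)-\mathrm E\Psi_u^\pm(Z^\theta,n^{-1/2}\zeta^b)\big|\preceq\varepsilon.$$
*The same bound holds for the product of two such factors, with parameters $(\theta,u)$ and $(\theta',u')$.*

## B Proofs

We use the following published results about the standard Gaussian measure $\gamma_k$ on $\mathbb R^k$.

* **Ehrhard (1983).** $\Phi^{-1}\circ\gamma_k$ is concave under Minkowski combinations of convex sets. In particular, for convex $f$, the variable $f(g)$ has the law of $q(G)$ for a convex nondecreasing $q$.
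* **Brascamp and Lieb (1976).** The measure $\gamma_k$ conditioned on a convex set satisfies $\mathrm{Var}f\le\mathrm E|\nabla f|^2$. Applied to $f$ and $f^2$, this gives $\mathrm Ef^4\le18\,\mathrm E|\nabla f|^4$ when $\mathrm Ef=0$.
* **Prékopa (1973).** Marginals of log-concave functions are log-concave.
* **Gebelein (1941).** If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $aI$, then $|\mathrm{Corr}(f(g),f'(g'))|\le|a|$.
* **Nazarov's inequality** (Chernozhukov et al., 2017, Lemma A.1). The maximum absolute value of $d$ centered jointly Gaussian variables with standard deviations at least $\underline\sigma$ has density at most $C\sqrt{\log(2d)}/\underline\sigma$.

### B.1 Proofs for Section 3

**Proof of Theorem 3.**

*Step 1. Reductions.* Replace $f$ by $f+a|\cdot|^2$ and $y$ by $y+aG$, with $G$ independent. Letting $a\downarrow0$ and using right-continuity in $t$ recovers the claim. We may therefore assume that $0<\rho<1$, that $f$ has bounded sublevel sets, and that $f(g)$ has a continuous law.

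Increasing $t$ if necessary, it suffices to prove $\mathrm P(f(g)+y\le t)\le\mathrm P(f(g)\le t)$ under the assumption $\mathrm P(f(g)\le t)\ge\Phi(\sqrt3\rho)$.

*Step 2. Passage to the plane.* Write $y=\sigma y_1$ with $y_1$ standard normal, and let $a=\mathrm E[y_1g]$, so that $|a|\le\rho$. Given $y_1=u$, the vector $g$ has law $N(ua,I-aa')$. Put
$$H(u,s)=\Phi^{-1}\big(\mathrm P(f(g)\le s\mid y_1=u)\big).$$
By Ehrhard's inequality $H$ is jointly concave. It is even in $u$ and nondecreasing in $s$. By the Neyman–Pearson lemma for Gaussian shifts, $H(\cdot,t)$ is Lipschitz with constant $\rho/\sqrt{1-\rho^2}$.

The planar sets
$$C_\sigma=\{(u,z):z\le H(u,t-\sigma u)\}$$
are convex, and $\gamma_2(C_\sigma)=\mathrm P(f(g)+\sigma y_1\le t)$. The set $C_{-\sigma}$ is the mirror image of $C_\sigma$ in the axis $u=0$. We must show $\gamma_2(C_\sigma)\le\gamma_2(C_0)$.

*Step 3. A disc inside $C_0$.* The set $C_0$ is an intersection of half-planes $\{u\sin\vartheta+z\cos\vartheta\le l\}$ with $\cos\vartheta\ge\sqrt{1-\rho^2}$. Each has measure at least $\Phi(\sqrt3\rho)$, so $l\ge\sqrt3\rho$.

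Put $z_0=\sqrt{3(1-\rho^2)}/\rho$ and $P_0=(0,-2z_0)$. The disc
$$\mathcal D=\{P:\langle P-P_0,P\rangle\le3\}$$
has center $(0,-z_0)$ and radius $\sqrt3/\rho$. Its support function in each of the directions above is at most
$$\sqrt3/\rho-z_0\sqrt{1-\rho^2}=\sqrt3\rho.$$
Hence $\mathcal D\subset C_0$. The point $P_0$ is interior to $\mathcal D$ and lies on the axis, so it is interior to $C_0$, $C_\sigma$ and $C_{-\sigma}$.

*Step 4. Comparison along rays.* Fix a unit vector $\mathbf e$ with positive first coordinate. Let $1/s_+$, $1/s_0$, $1/s_-$ be the distances at which the ray $P_0+x\mathbf e$ leaves $C_\sigma$, $C_0$, $C_{-\sigma}$. Monotonicity gives $0\le s_-\le s_0\le s_+$.

Suppose the points at distances $x_+$ and $x_-$ lie in $C_\sigma$ and $C_{-\sigma}$. Combine them with weights $x_-/(x_++x_-)$ and $x_+/(x_++x_-)$. The shifts in the second argument of $H$ cancel, so the point at distance $2x_+x_-/(x_++x_-)$ lies in $C_0$. Therefore
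$$s_+-s_0\ge s_0-s_-.$$

In polar coordinates about $P_0$, the Gaussian mass beyond distance $1/s$ is proportional to $\int_0^sk$, where
$$k(s)=s^{-3}\exp\big(-1/(2s^2)+m_0/s\big),\qquad m_0=-\langle P_0,\mathbf e\rangle.$$
Suppose $s_0>0$ and let $x_0=1/s_0$. Step 3 gives $x_0(x_0-m_0)\ge3$. For $0\le a<1$, the bound $\operatorname{artanh}a\le a/(1-a^2)$ yields
$$\log\frac{k(s_0(1+a))}{k(s_0(1-a))}=-6\operatorname{artanh}a+\frac{2ax_0^2}{(1-a^2)^2}-\frac{2am_0x_0}{1-a^2}\ge\frac{2a}{1-a^2}(x_0^2-m_0x_0-3)\ge0.$$
It follows that $\int_0^{s_+}k+\int_0^{s_-}k\ge2\int_0^{s_0}k$. This is trivial if $s_0=0$. Integrating over $\mathbf e$ and using the mirror symmetry gives $\gamma_2(C_\sigma^c)\ge\gamma_2(C_0^c)$. ∎

**Proof of Theorem 1 for $p\le\Lambda$.** The law of $\tilde T$ is continuous. Let $t$ be its quantile of order $1-\alpha-2\sqrt\eta$. This order exceeds $\Phi(\sqrt3\rho)\ge1/2$.

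Apply Theorem 4 with $u=1+\delta$. Because of its independent component $G$, the variable $Q(Z)+y$ has density $O(\sqrt n)$. Theorem 3 therefore gives
$$\mathrm P(Q(Z)+y\le u)\le\mathrm P(Q(Z)+y\le1)+O(\eta)\le1-\alpha-2\sqrt\eta+O(\eta).$$
By part (iii) and Markov's inequality, $\mathrm P^*(Q(S^*)\le\xi+u)<1-\alpha$ outside an event of probability $O(\sqrt\eta)$. When this inequality holds, $(c^*_{n,p}(1-\alpha)/t)^p\ge\xi+u$. By part (ii), $(T_{n,p}/t)^p\le\xi+u$ with probability at least $1-\alpha-O(\sqrt\eta)$. ∎

**Proof of Theorem 2, and of Theorem 1 for $p>\Lambda$.** Take $c\le\lambda/4$, and put $\varepsilon_1=n^{-\lambda/2}$. There is a small $\eta_1$ such that, for each $t$ at least half the median of $\tilde T$,
$$\begin{aligned}\mathrm P(\tilde T\le(1-\varepsilon_1)t)-\eta_1&\le\mathrm P(T_{n,p}\le(1+\varepsilon_1)t),\\ \mathrm P(T_{n,p}\le(1-\varepsilon_1)t)&\le\mathrm P(\tilde T\le(1+\varepsilon_1)t)+\eta_1.\end{aligned}\tag{3}$$
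The same holds for the conditional law of $T_{n,p}^*$, outside an event of probability $\eta_1$.

For $p\le\Lambda$ this follows from Theorem 4, even with $n^{-1/4}$ in place of $\varepsilon_1$. For $p>\Lambda$ we have $\log d\le n^{\lambda/4}$. We then apply the previous case with exponent $\Lambda$ and radius $td^{1/\Lambda}$, using
$$\|x\|_\infty\le\|x\|_p\le\|x\|_\Lambda\le d^{1/\Lambda}\|x\|_\infty,\qquad d^{1/\Lambda}=1+O(n^{-3\lambda/4}).$$

Write $\tilde T\overset d=q(G)$ with $q$ nondecreasing. By Gaussian isoperimetry, $q$ has the Lipschitz constant of the norm $g\mapsto\tilde T$, and this constant is at most $2q(0)$. By (3), the true quantile lies between the two values
$$(1\pm O(\varepsilon_1))\,q\big(\Phi^{-1}(1-\alpha)\pm O(\eta_1)\big).$$
So does the bootstrap quantile, outside a small event. This proves Theorem 2.

Now let $p>\Lambda$. Coordinates with $\sigma_j<t/(10\sqrt{\log(dn)})$ all stay below $t/2$ with probability at least $1-1/n$. Nazarov's inequality for the remaining coordinates gives
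$$\mathrm P(|\tilde T/t-1|\le3\varepsilon_1)\lesssim\varepsilon_1\log(dn)+1/n,$$
which is small. By (3), at any fixed $t$ above the median, the distribution functions of $T_{n,p}$, $T^*_{n,p}$ and $\tilde T$ differ by a small amount $\eta_2$, outside a small event. Taking $t$ to be the $(1-\alpha-2\eta_2)$-quantile of $\tilde T$ proves Theorem 1. ∎

**Proof of Proposition 1.** Let $m_d=(d\,\mathrm E|G|^p)^{1/p}$. For standard Gaussian data, $X^\theta$ is standard Gaussian for every unit vector $\theta$. Hence
$$T_{n,p}=m_d(1+O_P(d^{-1/2})),\qquad T^*_{n,p}=r\,m_d(1+O_P(d^{-1/2})).$$

In (i), $\sqrt n(T_{n,p}/m_d-1)\to0$, while the conditional law of $\sqrt n(T^*_{n,p}/m_d-1)$ tends to $N(0,\tau^2/4)$ in probability.

In (ii), $r^2=1-\bar e^2$. So $n(T_{n,p}/m_d-1)\to0$, while the conditional law of $n(T^*_{n,p}/m_d-1)$ tends to that of $-G^2/2$.

In (iii), $T_{n,p}$ has the law of $(n^{-1}\sum_iR_i^2)^{1/2}\|g\|_p$. So $\sqrt n(T_{n,p}/m_d-1)$ has a nondegenerate centered normal limit, whereas the Gaussian quantile is $m_d(1+o(n^{-1/2}))$.

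In (iv), $T_{n,p}=\sqrt n$ with probability tending to one. On the other hand $T^*_{n,p}\le n^{-1/2}\sum_i|w_i|=\sqrt n(\mathrm E|e|+o_P(1))$, and $\mathrm E|e|<1$. ∎

### B.2 Proofs for Section A.1

**Proof of Lemma 1.** All estimates below hold outside negligible events.

For the wild and Bayesian schemes, $w_i=e_i+O(n^{-1/2}\log^Cn)$. For Efron's scheme, throw balls successively into $n$ cells. Let $1+e_i$ be the counts after an independent Poisson($n$) number $N$ of throws. These counts are i.i.d., and $\sum_i|w_i-e_i|=|N-n|\le\sqrt n\log n$.

In all three cases, the empirical moments of $(w_i,w_i')$ of order at most four are therefore within $n^{-1/2}\log^Cn$ of those of two independent copies of $e$. Also $\max_i|w_i|\le\frac12\log^2n$. This proves the first assertions.

For the last assertion we claim that
$$\sqrt n(r^2-1)=n^{-1/2}\sum_i(e_i^2-1-ae_i)+O(n^{-1/5}),$$
with $a=0$, $2$, $1$ for the wild, Bayesian and Efron schemes respectively. The first two cases are Taylor expansions. In the third, throw number $k+1$ increases $\sum_i(\text{count}_i-1)^2$ by an amount of size $O(\log n)$ with conditional mean $2k/n-1$. By Azuma's inequality, the change between throws $n$ and $N$ is $N-n+O(n^{1/4}\log^Cn)$, and $N-n=\sum_ie_i$.

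The variances $\tau^2$ are $\kappa$, $4$ and $2$ respectively. The Berry–Esseen theorem completes the proof. ∎

**Proof of Theorem 4.**

*Step 1. Removing the dimension.* Draw $d'=\lceil n^{20p}\rceil$ indices $J_l$ independently, with probabilities proportional to $\nu_j$. Put
$$Q'(x)=\frac{\sum_j\nu_j}{d'}\sum_l|x_{J_l}|^p.$$
Each coordinate of $S$, $S^*$ and $Z$ has $L^{2p}$-norm at most $n^3$. For each of these three vectors, $\mathrm E(Q'-Q)^2\le16^{2p}n^{6p}/d'\le n^{-10}$.

Hence some fixed choice of indices makes $|Q'-Q|\le n^{-2}$ at all three vectors, outside an event of probability $O(n^{-6})$. It suffices to prove the theorem for $Q'$, at the cost of a smaller $c_1$. The coefficients of $Q'$ have the same sum as those of $Q$, and $\log d'\le\Lambda^2$. So Lemmas 2–6 are available.

*Step 2. Parts (i) and (ii).* Take $\psi,\xi$ from Lemma 6. Let $(Z,\zeta)$ be centered Gaussian with the covariance of $(X,\psi(X))$, and let $\zeta'$ be an independent copy of $\zeta$. Define
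$$y_0=n^{-1/2}\big(\gamma\zeta+\sqrt{\kappa-\gamma^2}\,\zeta'\big).$$
Then $\mathrm{Var}(y_0)=\kappa\mathrm{Var}(\zeta)/n$, so its correlation with any linear function of $Z$ is at most $|\gamma|/\sqrt\kappa$. Together with Rosenthal's inequality for $\xi$, this gives (i).

Let $u'\in[2/3,3/2]$ and let $\theta$ be admissible. By Lemma 2, outside a small event and for all $|x|\le\beta$,
$$\Psi^-_{u'}(X^\theta,-\xi)\le1\{Q(X^\theta)-\xi\le u'+x\}\le\Psi^+_{u'}(X^\theta,-\xi).\tag{4}$$
By Lemmas 2 and 5, for $y_1=0$ or $y_1=y_0$, and up to small errors,
$$\mathrm P(Q(Z)+y_1\le u'-\delta_0)\le\mathrm E\Psi_{u'}^\pm(Z,y_1)\le\mathrm P(Q(Z)+y_1\le u'+\delta_0).\tag{5}$$
For $\theta_i=n^{-1/2}$ we have $b=0$. So (4), Lemma 6 and (5) give (ii).

*Step 3. Part (iii).* Since $S^*=rX^\theta$, the event $Q(S^*)-\xi\le u$ is the same as
$$Q(X^\theta)-\xi\le ur^{-p}+\xi(r^{-p}-1).$$
Outside a negligible event the last term is $\preceq1/n$, and hence below $\beta$.

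Put $\Psi_w^\pm=\Psi^\pm_{ur^{-p}}(X^\theta,-\xi)$. Set $\Psi_w^\pm=0$ if $w$ violates the conclusions of Lemma 1 that concern $w$ alone. Let $\Pi^\pm$ be the average of $\Psi_w^\pm$ over $w$. By (4), the conditional probability in (iii) lies between $\Pi^-$ and $\Pi^+$, up to errors that are small in $L^1$. It remains to show that $\Pi^\pm$ has small variance and the correct mean.

Take a pair $w,w'$ as in Lemma 1. By Gram–Schmidt there are orthonormal vectors $o,o'$, both orthogonal to $\theta$ and $\theta'$, such that
$$\big|b-\gamma\theta-\sqrt{\kappa-\gamma^2}\,o\big|+\big|b'-\gamma\theta'-\sqrt{\kappa-\gamma^2}\,o'\big|=O(n^{-1/6}).$$
If $\kappa=\gamma^2$, this follows directly from $|b-\gamma\theta|^2=O(n^{-1/3})$.

The function $\Psi^\pm$ is $O(\sqrt n/\varepsilon)$-Lipschitz in its second argument. Substituting these approximations for $b,b'$ on the Gaussian side of Lemma 6 therefore causes a small error. Each of the two Gaussian arguments then has the law of $(Z,y_0)$. They depend on each other only through the correlation $\langle\theta,\theta'\rangle=O(n^{-1/3})$.

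Let $m^\pm(w)=\mathrm E\Psi^\pm_{ur^{-p}}(Z,y_0)$, with $r$ held fixed. Lemma 6 and Gebelein's inequality give, up to small errors,
$$\mathrm E_X\Psi^\pm_w=m^\pm(w),\qquad\mathrm E_X[\Psi_w^\pm\Psi_{w'}^\pm]=m^\pm(w)m^\pm(w').$$
Averaging over $w,w'$ shows that $\mathrm{Var}\,\Pi^\pm$ is small.

Finally, $|ur^{-p}-u+p(r^2-1)/2|\preceq1/n$. By (5) and Lemma 1, up to small errors, $\mathrm E\Pi^\pm$ lies between the two values $\mathrm P(Q(Z)+y\le u\pm2\delta_0)$. These differ from $\mathrm P(Q(Z)+y\le u)$ by $O(\delta_0\sqrt n)$, which is small. ∎

### B.3 Proof for Section A.2

**Proof of Lemma 2.** If $p\ge p_0$, then $0\le F-Q\le(16h)^p\le n^{-5}$, and we take $D_0=0$.

Let $p<p_0$. Then $\sum_j\nu_j=O(1)$, and the exponents of logarithms below may depend on $p_0$. The even function $k=\varphi-|\cdot|^p$ satisfies $0\le k(x)\lesssim h(1+|x|)^p$. Put $D_0=\mathrm Ek(G)\sum_j\nu_j$, which is $O(h)$.

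*Step 1. Regularization.* Let $h_1=n^{-1/3}$. Let $k_1$ be the convolution of $k\,1\{|x|\le\log^2n\}$ with $N(0,h_1^2)$. Taylor's formula gives
$$|\mathrm Ek(x+h_1G)-k(x)|\lesssim h_1^2(1+|x|)^p\big(\Lambda+(h_1+|x|)^{-1}\big).$$
The Berry–Esseen theorem gives $\mathrm P(|W_j|\le x)\lesssim x+n^{-1/2}\log^2n$, so $\mathrm E(h_1+|W_j|)^{-1}\lesssim\log n$. By Bernstein's inequality the truncation has a negligible effect. Hence $\mathrm E|k-k_1|(W_j)\lesssim n^{-3/5}$.

*Step 2. Fourier analysis.* We have
$$\|k_1\|_\infty\lesssim h\log^Cn,\qquad|\hat k_1(t)|\lesssim h(\log^Cn)\,e^{-h_1^2t^2/2}.$$
In particular, frequencies above $n^{2/5}$ contribute negligibly.

Suppose $|\Sigma_{jl}|\le1/2$. For $|t|,|t'|\le n^{2/5}$, the characteristic function of $(W_j,W_l)$ has modulus at most $e^{-c(t^2+t'^2)}$. For $|t|,|t'|\le\log n$, the cumulant expansion gives
$$\mathrm E\cos(tW_j+t'W_l)=e^{-(t^2+2\Sigma_{jl}tt'+t'^2)/2}+O(n^{-1}\log^Cn),$$
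because the third-order term is purely imaginary. Both statements also hold for a single coordinate. Thus
$$\mathrm{Cov}(\cos tW_j,\cos t'W_l)=e^{-(t^2+t'^2)/2}\big(\cosh(\Sigma_{jl}tt')-1\big)+O(n^{-1}\log^Cn).$$
Since $k_1$ is even, Fourier inversion yields
$$|\mathrm Ek_1(W_j)-\mathrm Ek_1(G)|\lesssim n^{-1}\log^Cn,\qquad|\mathrm{Cov}(k_1(W_j),k_1(W_l))|\lesssim h^2(\Sigma_{jl}^2+1/n)\log^Cn.$$
For $|\Sigma_{jl}|>1/2$, the covariance bound follows from the bound on $\|k_1\|_\infty$.

Summing gives $\mathrm E|F(W)-Q(W)-D_0|\lesssim h^{1/2}(s+n^{-1/2})$. Markov's inequality finishes the proof. ∎

### B.4 Proofs for Section A.3

**Proof of Lemma 3.** Write $f(g)\overset d=q(G)$ with $q$ convex and nondecreasing. The interval $q^{-1}([t,t+x])$ has Gaussian measure at least $3\pi$. It therefore contains points $s_0$ and $s_0+\pi$ with $\pi\le\Phi(s_0)\le1-\pi$. Put $t'=q(s_0)$. By convexity,
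$$(t'-q(G))_+\le(x/\pi)(s_0-G)_+,\qquad\text{so}\qquad\|(t'-f(g))_+\|_{L^2}\lesssim x/\pi^2.$$

The vectors $z\pm u$ are standard Gaussian with positive semi-definite cross-covariance $I-2A$. They are thus conditionally i.i.d. given a common Gaussian component, and $\mathrm P(E)\ge\pi^2$ by Jensen's inequality.

On $E$ we have $\mathrm{gap}\le(t'-f(z))_+$. The density of $z$ with respect to the standard Gaussian measure has squared $L^2$-norm $\det(I-A^2)^{-1/2}\le2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 4(i).** Let the probability be $3\pi$. Apply Lemma 3 to $Q$, viewed as a function of $g$, with $A=\sum_j\nu_ja_ja_j'/(4s)$. The event $E$ is convex and symmetric in $(z,u)$. The total gap is $\sum_j\nu_j\mathrm{gap}_j$, where $\mathrm{gap}_j\ge0$ is the gap of $|\langle a_j,\cdot\rangle|^p$.

Fix $j$ with $\tau_j^2=a_j'Aa_j>0$, and note that $\tau_j^2\le1/4$. Write $\langle a_j,z\rangle=\sqrt{1-\tau_j^2}\,G_1$ and $\langle a_j,u\rangle=\tau_jG_2$.

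By Prékopa's theorem, $\mathrm P(E\mid G_1,G_2)$ is an even log-concave function of $(G_1,G_2)$. The set where it is at least $\pi^2/2$ is symmetric and convex, with Gaussian measure at least $\pi^2/2$. It must contain $[-\pi^2/4,\pi^2/4]^2$, because otherwise it would lie in a strip of smaller measure.

For $0\le b\le a$,
$$\int_{-a}^a\Big(\tfrac12|x+b|^p+\tfrac12|x-b|^p-|x|^p\Big)dx=\frac{(a+b)^{p+1}+(a-b)^{p+1}-2a^{p+1}}{p+1}\ge\tfrac12a^{p-1}b^2.$$
Integrating over the square gives $\mathrm E[\mathrm{gap}_j1_E]\gtrsim\pi^{2p+6}\tau_j^2$. Since $\sum_j\nu_j\tau_j^2=s/4$, Lemma 3 yields $\pi^{2p+6}s\lesssim xs/\pi^2$. ∎

**Proof of Lemma 4(ii).** Put $a=h/(10p\Lambda^2)$. Write $Z=x+aZ'$, where $Z'\sim N(0,\Sigma)$ and $x\sim N(0,(1-a^2)\Sigma)$ are independent. Condition on $x$ with $\|x\|_\infty\le\Lambda^2$.

Let $|z_j|\le2\Lambda^2$. Since $|(\log\varphi)'|\le p/h$, the value $\varphi(x_j+az_j)$ is within a factor $2$ of $\varphi(x_j)$. If also $|x_j|\ge h$, then $\varphi''(x_j+az_j)\ge\varphi(x_j)/(4\Lambda^4)$.

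It therefore suffices to bound the conditional probability $3\pi$ of the event
$$|F(x+aZ')-t|\le2\varepsilon^{1/5}v(x),$$
when $v(x)\ge n^{-1/2}/2$. We may assume $\pi\ge1/n$.

Let $\tilde M$ be the part of $M(x)$ coming from coordinates with $|x_j|\ge h$. The other coordinates contribute at most $2(16h)^p$ in norm, so $\|\tilde M\|_{HS}\ge v(x)/2$. Apply Lemma 3 with $A=\tilde M/(4\|\tilde M\|_{HS})$. Outside a negligible event, $u'\tilde Mu\preceq\mathrm{gap}$.

Let $E'$ be $E$ with that negligible event removed, so that $\mathrm P(E')\ge\pi^2/2$. Any standard normal variable satisfies $\mathrm E[G^21_{E'}]\gtrsim\mathrm P(E')^3$. Diagonalizing $\tilde M$ gives
$$\mathrm E[u'\tilde Mu\,1_{E'}]\gtrsim\pi^6\,\mathrm{tr}(\tilde MA)\gtrsim\pi^6v(x).$$
Lemma 3 now yields $\pi^8\preceq\varepsilon^{1/5}$. ∎

**Proof of Lemma 5.** Since $V\preceq1+F$, Lemma 2 shows that the event forces $F(Z)\le8$, apart from a small event.

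*Step 1. Bounding $V(Z)$.* For $l=2^kn^{-1/2}\le16$ with $k\ge0$, the set $\mathcal K_l=\{F\le8,\ v\le l\}$ is symmetric and convex. For fixed $U$, the function $DF(Z)[U]$ is odd in $g$. Its gradient is $\mathcal A(U)=\sum_j\nu_j\varphi''(Z_j)U_ja_j$.

For $Z\in\mathcal K_l$, (1) gives $\mathrm E_X|\mathcal A(X)|^2\preceq l^2$ and $|\mathcal A(X)|^2\preceq l\|X\|_\infty^2$. Therefore $\mathrm E_X|\mathcal A(X)|^4\preceq l^3$, and
$$\mathrm E_U|\mathcal A(U)|^4\le3(\mathrm E_X|\mathcal A(X)|^2)^2+\mathrm E_X|\mathcal A(X)|^4/m\preceq l^4.$$
The fourth-moment form of the Brascamp–Lieb inequality gives $\mathrm E[DF(Z)[U]^4\,1_{\mathcal K_l}(Z)]\preceq l^4$. Apply Markov's inequality and sum over the $O(\log n)$ values of $l$. Outside a small event, $F(Z)\le8$ then implies
$$\varepsilon V(Z)\lesssim\varepsilon^{3/4}(v(Z)+n^{-1/2}).$$

*Step 2. The case $p\ge p_0$.* If $v(Z)\le\varepsilon^{-1/4}n^{-1/2}$, then $3\beta+\varepsilon V(Z)<\delta_0$, and the event cannot occur. Otherwise $|y_0|\preceq\varepsilon^{1/4}v(Z)$ outside a negligible event. The event then forces $|F(Z)-u|\le\varepsilon^{1/5}v(Z)$, and Lemma 4(ii) applies.

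*Step 3. The case $p<p_0$.* Here $\mathrm Ev(Z)^2\lesssim s^2$. So $3\beta+\varepsilon V(Z)\lesssim h^{1/4}(s+n^{-1/2})$ outside a small event. If $s\le h^{-1/8}n^{-1/2}$, this is less than $\delta_0$. Otherwise $|y_0|\lesssim h^{1/8}s\log n$ outside a negligible event. The event then forces $|Q(Z)-u|\le h^{1/10}s$, and Lemma 4(i) applies. ∎

### B.5 Proof for Section A.4

**Proof of Lemma 6.**

*Step 1. Choice of $\psi$.* The set $\mathcal K=\{F\le9,\ v^2\le2n^{-1/2}\}$ is symmetric and convex. Define
$$c_j=\begin{cases}\tfrac12\nu_j\,\mathrm E[\varphi''(Z_j)\mid Z\in\mathcal K],&p\ge p_0,\\ \tfrac12\nu_j\,\mathrm E\varphi''(G),&p<p_0.\end{cases}$$
In the first case take $c_j=0$ if $\mathrm P(Z\in\mathcal K)=0$. The bounds on $\sum_j|c_j|$ follow from $\varphi''\preceq\varphi$ in the first case, and from $\mathrm E\varphi''(G)=\mathrm E[(G^2-1)\varphi(G)]$ in the second. Put
$$\omega(x)^2=\mathrm E\Big(\sum_j\big(\tfrac12\nu_j\varphi''(x_j)-c_j\big)(X_j^2-1)\Big)^2+\Big(\sum_j\nu_j\varphi'''(x_j)\,\mathrm EX_j^3\Big)^2.$$

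Let $p\ge p_0$. Conditionally on $Z\in\mathcal K$ and for fixed $X$, both sums have mean zero at $x=Z$; the second does because it is odd. By (1), their squared gradients in $g$ are $\preceq(1+\|X\|_\infty^4)F(Z)v(Z)$. The Brascamp–Lieb inequality gives
$$\mathrm E[\omega(Z)^21_{\mathcal K}(Z)]\preceq n^{-1/4}.\tag{6}$$

For $p<p_0$, the same argument without conditioning gives $\mathrm E\omega(Z)^2\preceq\mathrm E[F(Z)v(Z)]\lesssim s$. Since $v\ge hs$, either $\mathcal K$ is empty or $s\preceq n^{-1/4}$. So (6) holds in this case too.

*Step 2. Hybrid sums.* We replace the increments
$$\big(\theta_iX_i,-\psi(X_i)/n\big)=\big(\theta_iX_i,\ -\theta_i^2\psi(X_i)+n^{-1/2}b_i\psi(X_i)\big)$$
by $(\theta_iZ_i,n^{-1/2}b_i\zeta_i)$, one at a time. At step $i$, let $(x,z)$ be the sum of the other $n-1$ increments. Then $|z|\le1$ outside a negligible event.

Let $J=\omega^2\chi_1(F)\chi_2(\sqrt n\,v^2)$, where the smooth cutoffs $\chi_1,\chi_2$ equal one on $[0,8]$ and $[0,1]$, and vanish beyond $9$ and $2$ respectively. For $k\le3$ we have $|D^k(v^2)[Y,\dots,Y]|\preceq v^2\|Y\|_\infty^k$. Hence $|D^kJ[Y,\dots,Y]|\preceq\|Y\|_\infty^k$ everywhere.

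The ordinary Lindeberg argument gives $|\mathrm EJ(x)-\mathrm EJ(Z)|\preceq n^{-1/2}$. Combining this with (6),
$$\mathrm E\big[\omega(x)1\{F(x)\le8,\ v(x)\le n^{-1/4}\}\big]\preceq n^{-1/8}.$$
On $\{F\le8\}$ we have $\omega\preceq1$, and always $V\ge\max(v,n^{-1/2})$. Therefore
$$\mathrm E\Big[\frac{\omega(x)}{\sqrt n\,V(x)}1\{F(x)\le8\}\Big]\preceq n^{-1/8}.\tag{7}$$

*Step 3. Derivatives of $\Gamma$.* Condition on $(x,z)$ with $|z|\le1$. Let $(Y,Y_0)$ denote either $(X_i,\psi(X_i))$ or $(Z_i,\zeta_i)$.

We work on the event $\|Y\|_\infty+|Y_0|\preceq1$. Its complement contributes negligibly, because $\Psi$ is bounded and the Taylor polynomials below have polynomially bounded moments. On this event, $\varphi(x_j+a\theta_iY_j)/\varphi(x_j)=1+o(1)$ uniformly in $j$ and $a\in[0,1]$.

If $F(x)>8$, then $\Psi$ vanishes after either increment. So assume $F(x)\le8$, and write $v=v(x)$ and $V=V(x)$.

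For $k\in\{1,2,3\}$, the middle component of $D^k\Gamma[Y,\dots,Y]$ is a linear form $\ell(U)$. By (1), it satisfies $\mathrm E\ell(X)^2\preceq v$, and also $\mathrm E\ell(X)^4\preceq1$. The last component has norm $\preceq v$. By (2), along the segment from $x$ to $x+\theta_iY$,
$$\|D^k\Gamma[Y,\dots,Y]\|\preceq\sqrt v+m^{-1/4}\lesssim n^{1/24}\sqrt V.\tag{8}$$

For an independent copy $X'$ of $X$, (1) gives $\mathrm E\,D^2F(x)[Y,X']^2\preceq v^2$. Since this bilinear form is $\preceq1$ outside a negligible event, also $\mathrm E\,D^2F(x)[Y,X']^4\preceq V^2$. By (2) and the Cauchy–Schwarz inequality,
$$\begin{gathered}\mathrm E\|D\Gamma(x)[Y]\|^2\preceq v^2+m^{-1/2}V\lesssim n^{1/12}V^2,\\ \mathrm E\,DF(x)[Y]^2\le V^2,\qquad\mathrm E|DF(x)[Y]|^3\lesssim\sqrt m\,V^3.\end{gathered}\tag{9}$$

*Step 4. One replacement.* Regard $\Psi$ as a function of the pair $(F(x)+z,\Gamma(x))$, and let $\Delta$ be the increment of this pair. By (8), the increment of $\Gamma$ has norm $o(V)$. So for $k\le3$, the $k$th derivative of $\Psi$ has norm $O((\varepsilon V)^{-k})$ along the line segment joining the two pairs.

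Decompose $\Delta=L+B+R$, where
$$L=\big(\theta_iDF[Y]+n^{-1/2}b_iY_0,\ \theta_iD\Gamma[Y]\big),\qquad B=\tfrac12\theta_i^2\,\mathrm E\big(D^2F[Y,Y],\ D^2\Gamma[Y,Y]\big).$$
The term $L$ is linear in $(Y,Y_0)$. Thus $B$ and the first two moments of $L$ are the same for the two choices of $(Y,Y_0)$.

For $Y=X_i$, the first component of $R$ is
$$\theta_i^2\sum_j\big(\tfrac12\nu_j\varphi''(x_j)-c_j\big)(Y_j^2-1)+\tfrac16\theta_i^3\sum_j\nu_j\varphi'''(x_j)Y_j^3,$$
up to an error $\preceq n^{-2}$. For $Y=Z_i$ it has the same form with $c_j=0$. In that case the quadratic sum has standard deviation $\preceq v$, and the cubic sum has mean zero.

The second component of $R$ is a centered second-order term plus a third-order remainder. Both are controlled by (8). With $\Omega=\omega(x)+n^{1/24}\sqrt V$, we obtain for both choices
$$\|\mathrm ER\|\preceq n^{-3/2}\Omega,\qquad(\mathrm E\|R\|^2)^{1/2}\preceq n^{-1}\Omega.$$
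From (8), (9) and $V\ge n^{-1/2}$ we also have
$$\big(\mathrm E\|L+B\|^2+\mathrm E\|R\|^2\big)^{1/2}\preceq n^{-1/2+1/24}V,$$
$$\mathrm E\|\Delta\|^3\preceq n^{-3/2}\big(n^{5/12}V^3+n^{1/8}V^{5/2}\big)+n^{-3}\lesssim n^{-13/12}V^3.$$

Expand $\Psi$ to second order in $\Delta$. The terms involving only $L$ and $B$ have the same expectation for the two choices. The remaining terms contribute at most a quantity
$$\preceq\frac1{\varepsilon^3n}\Big(n^{1/24}\frac{\Omega}{\sqrt n\,V}+n^{-1/12}\Big)\lesssim\frac1{\varepsilon^3n}\Big(n^{1/24}\frac{\omega(x)}{\sqrt n\,V}+n^{-1/12}\Big).$$
Take expectations using (7), and sum over $i$. The total error is $\preceq\varepsilon^{-3}n^{-1/12}=\varepsilon$.

For a product of two factors, replace the $i$th increment in both at once. The product vanishes unless both hybrid sums satisfy $F\le8$. In that case its $k$th derivative is $O(\varepsilon^{-k})$ in the norm $\|\Delta\|/V+\|\Delta'\|/V'$. The estimates above hold for each component, so the Cauchy–Schwarz inequality gives the same bound. ∎
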